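# On the entropy of the $k$th extreme when the rank grows

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_{n-k+1:n}$ be the $k$th largest of $n$ iid observations with a density. Let $\tau$ and $\Delta$ be the upper limits, as $k\to\infty$ and $n/k\to\infty$, of its distance from the normal family in total variation and in relative entropy. Assume only that some order statistic has finite variance and finite entropy. We prove that $\tau<1/2$ implies $\Delta\le C\log\frac1{1-4\tau^2}$, with an absolute constant $C$. This is sharp up to the constant for every $\tau$, and $\Delta$ can be infinite when $\tau=1/2$. The two limits vanish together. They do so exactly when the density is positive almost everywhere near the right endpoint and the log hazard rate, as a function of the cumulative hazard, has vanishing mean oscillation at infinity. In a max domain of attraction, total variation convergence of the $k$th extreme, uniform over all ranks $k=o(n)$, then forces uniform convergence of the entropy.

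**Keywords:** Entropy convergence, $k$th extreme, Intermediate order statistics, Reverse Pinsker inequality, Mean oscillation.

**MSC 2020 classification:** 60G70, 62G30, 94A17, 42B35.

## 1. Introduction

The entropy of a random variable (rv) $Y$ with probability density function (pdf) $g$ is $h(Y)=h(g)=-\int g\log g$. Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of an iid sample with distribution function (df) $F$ and pdf $f$. We write $F\in\mathcal D(G_\xi)$ when the linearly normalized maximum converges in law to $G_\xi(x)=\exp\{-(1+\xi x)^{-1/\xi}\}$. The Fréchet, Weibull and Gumbel types correspond to $\xi>0$, $\xi<0$ and $\xi=0$.

For such $F$ and fixed $k$, the normalized $k$th extreme $X_{n-k+1:n}$ converges in law to $Q_\xi(-\log\Gamma_k)$. Here $Q_\xi(x)=\int_0^xe^{\xi y}dy$ and $\Gamma_k$ is a gamma rv of shape $k$. The pdf $g^{(k)}$ of this limit has entropy
$$h(g^{(k)})=\log\Gamma(k)+k-(k+\xi)\Gamma'(k)/\Gamma(k).\tag{1.1}$$

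Ravi and Saeb (2014) and Saeb (2024) compute (1.1) for the three types. They prove entropy convergence for fixed $k$ and nonincreasing $f$, using the density convergence that follows from the von Mises conditions. Johnson (2020) treats convergence of maxima to the Gumbel law in relative entropy. For central ranks, Cardone, Dytso and Rush (2022) prove an entropic central limit theorem under smoothness and integrability assumptions. For intermediate ranks, where $k\to\infty$ and $k=o(n)$, Falk (1989) proves asymptotic normality in total variation under von Mises conditions. Total variation convergence does not in general give entropy convergence; one has to add a condition such as uniform integrability (see Godavarti (2026)).

We ask whether any such condition is needed when all ranks are considered together. Put
$$d(Y)=\inf_{a>0,\ b}\|Y-\mathcal N(b,a^2)\|,\qquad D(Y)=\tfrac12\log(2\pi e\operatorname{Var}Y)-h(Y).$$
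Here $\|\cdot\|$ is the total variation distance between laws, with values in $[0,1]$, and $D(Y)=\infty$ if the variance is infinite. Thus $D(Y)$ is the relative entropy of $Y$ with respect to the nearest normal law. Define
$$\tau(F)=\limsup_{k\to\infty,\ n/k\to\infty}d(X_{n-k+1:n}),\qquad \Delta(F)=\limsup_{k\to\infty,\ n/k\to\infty}D(X_{n-k+1:n}).$$
These are the worst values over all intermediate sequences. Clearly $\Delta<\infty$ requires
$$D(X_{n_0-k_0+1:n_0})<\infty\quad\text{for at least one pair }(n_0,k_0),\tag{B}$$
the analogue of the hypothesis of Barron (1986) for sums. Our main result is that (B) alone gives
$$2\tau^2\le\Delta\le C\log\frac1{1-4\tau^2}\qquad\text{whenever }\tau<\tfrac12 .$$
The left inequality is Pinsker's. The right one needs no smoothness, no monotonicity and no domain of attraction. Its order and the threshold $1/2$ are both sharp. We also identify the dfs with $\tau=\Delta=0$, and we extend the theorem of Saeb (2024) to all ranks $k=o(n)$ under a condition strictly weaker than that of von Mises.

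The main outside tool is the theorem of John (1965) and Strömberg (1979): a function that is close to a constant on more than half of every interval has bounded mean oscillation. Vanishing mean oscillation is due to Sarason (1975). The quadratic relation between entropy and oscillation below has a counterpart for Muckenhoupt weights in Korey (1998).

Section 2 states the lemmas and theorems, Section 3 proves them, and an appendix lists the known results that we use.

We write $\bar F=1-F$ and $r(F)=\sup\{x:F(x)<1\}$. The rv $Z$ is standard normal, with pdf $\varphi$ and df $\Phi$. The mean of a function $u$ over an interval $I$ is $u_I$, and $\operatorname{osc}(u,I)=|I|^{-1}\int_I|u-u_I|$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Throughout, $F$ has a pdf $f$.

## 2. Main Results

For $s>0$ put
$$V(s)=\inf\{x:F(x)\ge1-e^{-s}\},\qquad \ell(s)=\log\frac{\bar F(V(s))}{f(V(s))}.$$
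So $-\ell$ is the log hazard rate as a function of the cumulative hazard. The function $V$ is strictly increasing and carries the standard exponential law to $F$. Hence $\ell$ is finite a.e., and differentiating $\bar F(V(s))=e^{-s}$ gives $V'=e^\ell$ a.e. We set $V=\ell=0$ on $(-\infty,0]$.

If $S>0$ has pdf $p$, then $V(S)$ has pdf $p(-\log\bar F)f/\bar F$, whose value at $V(x)$ is $p(x)e^{-\ell(x)}$. Therefore, for any pdf $q$,
$$h(V(S))=h(S)+E\ell(S),\qquad 1-\|V(S)-q\|=\int_0^\infty\min\{p(x),\,q(V(x))e^{\ell(x)}\}\,dx.\tag{2.1}$$
The second formula remains true when $S$ can be negative, since this only adds an atom to $V(S)$. The $k$th extreme has the law of $V(S_{n,k})$, where $S_{n,k}$ has pdf
$$p_{n,k}(x)=k\binom nk e^{-kx}(1-e^{-x})^{n-k},\qquad x>0.$$

We have $\int_s^{s'}e^\ell=|\{f>0\}\cap(V(s),V(s'))|$. So $V$ is locally absolutely continuous on a half-line if and only if $f>0$ a.e. on a left neighbourhood of $r(F)$. If this holds and $\ell$ is locally integrable on a half-line, put
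$$\omega(F)=\limsup_{s\to\infty,\ t\downarrow0}\operatorname{osc}(\ell,[s-t,s+t]).$$
Otherwise put $\omega(F)=\infty$. For every $\beta>\omega(F)$ there are $s_1,t_1>0$ such that
$$\begin{gathered}V\text{ is locally absolutely continuous on }[s_1,\infty),\\ \operatorname{osc}(\ell,I)\le\beta\quad\text{for all }I\subset[s_1,\infty)\text{ with }|I|\le t_1.\end{gathered}\tag{2.2}$$

The first two lemmas replace $S_{n,k}$ by a normal rv.

**Lemma 2.1.** (i) *Let $\rho_{n,k}$ be the pdf of $Z_{n,k}=\sqrt k\,(S_{n,k}-\log(n/k))$. As $k\to\infty$ and $n/k\to\infty$, we have $h(\rho_{n,k})\to h(\varphi)$ and $\sup_ze^{A|z|}|\rho_{n,k}(z)-\varphi(z)|\to0$ for every $A>0$.*

(ii) *Under (B), for fixed $s_1,A>0$, as $n/k\to\infty$,*
$$E\big[1+V(S_{n,k})^2+|\ell(S_{n,k})|\,;\ S_{n,k}\le s_1\big]=O(n^{-A}).$$

**Lemma 2.2.** (i) *$\tau(F)=\limsup_{s\to\infty,\ t\downarrow0}d(V(s+tZ))$.*

(ii) *Assume (B) and (2.2). For large $s$ and small $t$ put*
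$$u(z)=\big(\ell(s+tz)-\ell_{[s-t,s+t]}\big)1_{\{s+tz\ge s_1\}},\qquad v(z)=\int_0^ze^{u(y)}dy .$$
*Then, with an absolute constant $c_1>0$,*
$$\int_{-T}^Te^{c_1|u(z)|/\beta}dz\le Ce^T\qquad(T\ge1).\tag{2.3}$$
*If moreover $|v(z)|\le Ae^{A|z|}$ with $A$ independent of $s,t,z$, then*
$$\Delta(F)\le\limsup_{s\to\infty,\ t\downarrow0}\Big\{\tfrac12\log Ev(Z)^2-Eu(Z)\Big\}.\tag{2.4}$$

In the next three lemmas we suppose that $\tau(F)<\theta<1/2$, and put
$$\epsilon=\tfrac12-\theta,\qquad L=\log(2/\epsilon)>1 .$$
We call $w=(s,t)$ a *window* and write $P_w$ for the law of $s+tZ$. By Lemma 2.2(i) there is a set $W=[s_0,\infty)\times(0,t_0]$, with $s_0\ge1$ and $t_0\le1/4$, on which we can choose numbers $m_w,b_w$ satisfying
$$\|V(s+tZ)-\mathcal N(b_w,t^2e^{2m_w})\|\le\theta.\tag{2.5}$$
No regularity of $w\mapsto m_w$ is assumed. Put $B_w(R)=\{x:|\ell(x)-m_w|\le R\}$.

**Lemma 2.3.** *For $w=(s,t)\in W$:*

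(i) *$P_w(B_w(R))\ge\frac12+\epsilon-3e^{-R/2}$ for all $R>0$;*

(ii) *$V(s+\epsilon t)-V(s-\epsilon t)\le3\sqrt L\,te^{m_w}$;*

(iii) *if $\theta\le1/10$, then $\int_{-1}^1|e^{\ell(s+tz)-m_w}-1|\,dz\le C\theta$.*

**Lemma 2.4.** *Let $w=(s,t)$ and $w'=(s',t')$ lie in $W$.*

(i) *If $|s-s'|\le t$ and $t/2\le t'\le t$, then $|m_w-m_{w'}|\le CL$.*

(ii) *If $t'=t$ and $s'=s+tz$, then $|m_w-m_{w'}|\le C(L+\sqrt L\,|z|)$.*

Iterating (i) would give only $CL(1+|z|)$ in (ii). The square root is what produces the sharp order near $\tau=1/2$.

**Lemma 2.5.** *The function $V$ is locally absolutely continuous on $(s_0,\infty)$. If $w=(s,t)\in W$ and $I=[s-t,s+t]\subset(s_0,\infty)$, then*
$$\operatorname{osc}(\ell,I)\le CL,\qquad|\ell_I-m_w|\le CL,\qquad V(s+t)-V(s-t)\le te^{m_w+CL}.$$

**Theorem 2.1.** *Let $F$ satisfy (B).*

(i) *If $\tau(F)<1/2$, then*
$$2\tau(F)^2\le\Delta(F)\le C\log\frac1{1-4\tau(F)^2}.$$

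(ii) *If $\min\{\tau(F),\omega(F)\}\le c$, then $\omega(F)/C\le\tau(F)\le C\omega(F)$.*

*In particular, the conditions $\tau(F)=0$, $\Delta(F)=0$ and $\omega(F)=0$ are equivalent.*

**Theorem 2.2.** *For every $\tau\in[0,1/2]$ there is a positive nonincreasing pdf on $(0,\infty)$, with finite entropy and all moments finite, whose df satisfies*
$$\tau(F)=\tau,\qquad\Delta(F)\ge c\log\frac1{1-4\tau^2}.$$
*For $\tau=1/2$ this means $\Delta(F)=\infty$.*

We now return to max domains of attraction. Given constants $a_{n,k}>0$ and $b_{n,k}$, let $g_n^{(k)}$ be the pdf of $(X_{n-k+1:n}-b_{n,k})/a_{n,k}$. We say that $e_{n,k}\to0$ *uniformly in the rank* if $e_{n,k}\to0$ as $n/k\to\infty$, with $k\ge1$ bounded or not. Equivalently, $\max_{k\le K_n}|e_{n,k}|\to0$ for every sequence $K_n=o(n)$.

**Theorem 2.3.** *Let $F\in\mathcal D(G_\xi)$ satisfy (B).*

(i) *Constants $a_{n,k},b_{n,k}$ for which $\|g_n^{(k)}-g^{(k)}\|\to0$ uniformly in the rank exist if and only if $\omega(F)=0$.*

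(ii) *For any such constants, $h(g_n^{(k)})-h(g^{(k)})\to0$ uniformly in the rank.*

**Remark 2.1.** Each von Mises condition says that $e^{\ell(s)}\sim a(s)$, where $a$ is the scale function of Theorem A.4. It therefore implies $\omega(F)=0$. This covers every $F\in\mathcal D(G_\xi)$ whose pdf is nonincreasing on its support (Resnick (1987), Propositions 1.15–1.17). If such a pdf has finite entropy, then (B) holds for the minimum of a large enough sample. So Theorem 2.3 extends the theorem of Saeb (2024) to all ranks $k=o(n)$.

The condition $\omega(F)=0$ is strictly weaker. Take $V(s)=\int_0^se^\ell$ with
$$\ell(s)=\sum_{j\ge3}\min\Big\{1,\ \frac1j\log^+\frac1{j|s-j|}\Big\}.$$
Since $\log|x|$ has bounded mean oscillation, the $j$th term has oscillation at most $C/j$, and $\omega(F)=0$. Also $V(s+x)-V(s)\to x$, so $F\in\mathcal D(G_0)$ with $a\equiv1$. But $\ell$ is continuous and $\ell(j)=1$ for all $j\ge3$.

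**Remark 2.2.** No prescribed range of ranks can replace the set of all intermediate ranks in Theorem 2.1. Let $K_n\to\infty$ with $K_n=o(n)$. For $j\ge2$, divide $[j,j+1)$ into $N_j$ equal intervals. Let $\ell=-j^2$ on the first fraction $1/j$ of each, let $\ell=0$ elsewhere, and put $V(s)=\int_0^se^\ell$. Then (B) holds. Only finitely many pairs $(n,k)$ satisfy $k\le K_n$ and $\log(n/k)\le j+2$; choose $N_j\ge jk$ for all of them.

Now let $k\to\infty$ with $k\le K_n$. The nonpositive function $z\mapsto\ell(\log(n/k)+z/\sqrt k)$ tends to $0$ locally in measure, while $E\ell(S_{n,k})\to-\infty$. By (2.1), $d(X_{n-k+1:n})\to0$ and $D(X_{n-k+1:n})\to\infty$.

## 3. Proofs

**Proof of Lemma 2.1.** (i) With $y=z/\sqrt k>-\log(n/k)$,
$$\log\frac{\rho_{n,k}(z)}{\rho_{n,k}(0)}=-ky+(n-k)\log\Big(1+\frac{k(1-e^{-y})}{n-k}\Big).$$
This tends to $-z^2/2$ locally uniformly. It is also at most
$$-k(e^{-y}-1+y)\le-\tfrac13\min\{z^2,\sqrt k\,|z|\}.$$
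By dominated convergence $\rho_{n,k}(0)\to\varphi(0)$, and the weighted uniform convergence follows. The entropies converge by dominated convergence too, since $x|\log x|=O(\sqrt x)$ on bounded sets.

(ii) By (B) and (2.1), $1+V^2+|\ell|$ is integrable against $p_{n_0,k_0}$. For $0<x\le s_1$ and $n-k\ge n_0$,
$$\frac{p_{n,k}(x)}{p_{n_0,k_0}(x)}\le k\binom nk e^{k_0s_1}(1-e^{-s_1})^{n-k-n_0}.$$
Since $k=o(n)$, we have $k\binom nk=e^{o(n)}$. So the right side is exponentially small in $n$. $\square$

**Proof of Lemma 2.2.** (i) For any rvs $S,S'$ we have $|d(V(S))-d(V(S'))|\le\|S-S'\|$. Given $(n,k)$, take $s=\log(n/k)$ and $t=k^{-1/2}$. Given $(s,t)$, take $k=\lceil t^{-2}\rceil$ and $n=\lceil ke^s\rceil$, so that $t\sqrt k\to1$ and $|\log(n/k)-s|\le1/k=o(t)$. In both cases $\|S_{n,k}-(s+tZ)\|\to0$ by Lemma 2.1(i).

(ii) If $I\subset I'\subset[s_1,\infty)$ and $|I'|\le\min\{2|I|,t_1\}$, then $|\ell_I-\ell_{I'}|\le2\beta$. Hence
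$$|\ell_I-\ell_{I'}|\le4\beta\quad\text{if }I,I'\subset[s_1,\infty)\text{ intersect and }|I|=|I'|\le t_1/2.\tag{3.1}$$
The set $\{|z|\le T,\ s+tz\ge s_1\}$ is a union of at most $T+1$ intervals of length $2$. By (3.1), the mean of $u$ on each has modulus at most $4\beta T$. Applying Theorem A.1 on each of them gives (2.3), if $c_1$ is small enough.

Now let $s=\log(n/k)$, $t=k^{-1/2}$ and $m=\ell_{[s-t,s+t]}$. Enlarging $[s-t,s+t]$ step by step to length $t_1/2$, and then moving it to $s_1$, shows that
$$|m|=O(s+\log(1/t))=O(\log n).$$
Also $|V(s)|=n^{O(1)}$. Indeed $V(s)\ge V(s_1)$, and if $V(s)>0$, then $V(s)^2e^{-n_0s}\le EV(S_{n_0,k_0})^2$.

Put $Y=(V(S_{n,k})-V(s))/(te^m)$. By (2.1), $h(Y)=h(\rho_{n,k})+E(\ell(S_{n,k})-m)$. On $\{S_{n,k}\ge s_1\}$ we have $Y=v(Z_{n,k})$ and $\ell(S_{n,k})-m=u(Z_{n,k})$. By Lemma 2.1(ii), the complementary event contributes $o(1)$ to $EY^2$ and to $E(\ell(S_{n,k})-m)$. By Lemma 2.1(i), (2.3) and the bound on $v$, we may then replace $Z_{n,k}$ by $Z$ and integrate over the whole line. Thus
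$$EY^2=Ev(Z)^2+o(1),\qquad h(Y)=h(\varphi)+Eu(Z)+o(1).$$
From (2.3),
$$E|u(Z)|\le C\beta.\tag{3.2}$$
Since $D(v(Z))\ge0$, the quantity $Ev(Z)^2\ge e^{2Eu(Z)}$ is bounded away from $0$. Now (2.4) follows from $D(X_{n-k+1:n})=D(Y)\le\frac12\log(2\pi eEY^2)-h(Y)$. $\square$

**Proof of Lemma 2.3.** For $z>-s/t$ put
$$y(z)=\frac{V(s+tz)-b_w}{te^{m_w}},\qquad q(z)=\varphi(y(z))y'(z).$$
The function $y$ is increasing and $y'(z)=e^{\ell(s+tz)-m_w}$ a.e. By (2.1) and (2.5),
$$\int_{-s/t}^\infty\min\{\varphi,q\}\ge1-\theta.\tag{3.3}$$
We do not yet know that $y$ is absolutely continuous. We use only the inequality $\int_{z_1}^{z_2}\psi(y)y'\le\int_{y(z_1)}^{y(z_2)}\psi$, valid for increasing $y$ and continuous $\psi\ge0$.

(i) Where $y'<e^{-R}$,
$$\min\{\varphi,q\}\le\sqrt{\varphi q}\le e^{-R/2}\sqrt{\varphi(0)\varphi(z)}.$$
Where $y'>e^R$, we have $\sqrt{\varphi q}\le e^{-R/2}\sqrt{\varphi(0)\varphi(y)}\,y'$. Since $\int\sqrt{\varphi(0)\varphi}=\sqrt2$, these two sets contribute less than $3e^{-R/2}$ to (3.3). The remaining set contributes at most $P_w(B_w(R))$.

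(ii) Split the integral (3.3) at $z$, and bound the minimum by $\varphi$ on one side and by $q$ on the other. The two ways of doing so give
$$|\Phi(y(z))-\Phi(z)|\le\theta.\tag{3.4}$$
For $|z|\le\epsilon$ it follows that $\epsilon/2\le\Phi(y(z))\le1-\epsilon/2$. Hence $|y(z)|\le\sqrt{2L}$, which proves (ii).

(iii) For $|z|\le1$ and $\theta\le1/10$, (3.4) gives $|y(z)|\le2$ and $|y(z)-z|\le\theta/\varphi(2)$. By (3.3) and $\int q\le1$, we have $\int_{-1}^1|q-\varphi|\le2\theta$. It remains to integrate
$$\varphi(2)|y'(z)-1|\le|q(z)-\varphi(z)|+|\varphi(z)-\varphi(y(z))|.\qquad\square$$

**Proof of Lemma 2.4.** Put $R_0=2\log30<7$. By Lemma 2.3(i),
$$P_\sigma(B_\sigma(R_0))\ge2/5\qquad(\sigma\in W).\tag{3.5}$$

(i) Let $\Sigma\subset W$ be the segment from $w$ to $w'$, and let $M=\{m_\sigma:\sigma\in\Sigma\}$. For $\sigma\in\Sigma$ we have $P_\sigma\le CP_{(s,2t)}$, so $P_{(s,2t)}(B_\sigma(R_0))\ge c$. Values $m_\sigma$ more than $2R_0$ apart give disjoint sets $B_\sigma(R_0)$. Hence $M$ is covered by $N$ closed intervals of length $4R_0$, where $N$ is an absolute constant. In particular, its diameter $\delta$ is finite.

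If $\delta<96N$ there is nothing to prove. Otherwise $M$ splits into two nonempty parts separated by a gap of length
$$J\ge\delta/(2N)\ge48 .$$
Since $\Sigma$ is connected, there are arbitrarily close windows $\sigma,\sigma'\in\Sigma$ with $m_\sigma$ and $m_{\sigma'}$ on opposite sides of the gap. Choose them so that $\|P_\sigma-P_{\sigma'}\|\le\epsilon$. The sets $B_\sigma(J/3)$ and $B_{\sigma'}(J/3)$ are disjoint. By Lemma 2.3(i), their union $U$ satisfies
$$P_\sigma(U)\ge1+\epsilon-6e^{-J/6}.\tag{3.6}$$
Thus $J\le6\log(6/\epsilon)\le CL$, and so $\delta\le CL$.

(ii) By symmetry we may take $z\ge0$. We claim that for each $(s,t)\in W$ there is a number $\kappa\in[1,C\sqrt L]$ such that
$$|m_{(s+tx,t)}-m_{(s,t)}|\le C\kappa^2\qquad(0\le x\le\kappa).\tag{3.7}$$
Apply the argument of (i) to the segment from $(s,t)$ to $(s+t,t)$. If $\delta<96N$, take $\kappa=1$.

Otherwise take $\kappa=\sqrt{J/12}\ge2$, and let $w''=(s+tx,t)$ with $0\le x\le\kappa$. The means of $P_{w''}$ and $P_\sigma$ are at most $\kappa t$ apart, so $\int(dP_{w''}/dP_\sigma)^2dP_\sigma\le e^{\kappa^2}$. By (3.6) and the Cauchy–Schwarz inequality,
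$$P_{w''}(U^c)\le\big(6e^{-J/6}e^{\kappa^2}\big)^{1/2}=\sqrt6\,e^{-J/24}<2/5 .$$
By (3.5), $B_{w''}(R_0)$ meets $U$. Therefore $|m_{w''}-m_{(s,t)}|\le R_0+J/3+\delta\le CJ$, which is (3.7).

Now move from $s$ to $s+tz$ in steps of length $\kappa t$, choosing $\kappa$ afresh at each point and cutting the last step short. Each step changes $m$ by at most $C\kappa^2\le C\sqrt L\,\kappa$. The values of $\kappa$ add up to at most $z+C\sqrt L$. This proves (ii). $\square$

**Proof of Lemma 2.5.** Let $L_1=CL$ be the bound in Lemma 2.4(i), enlarged so that $L_1\ge R_0+1$. For a positive integer $K$ put
$$H=\{x\in I:|\ell(x)-m_w|>(4K+1)L_1\},$$
$$H_j=\{x:(4j-1)L_1\le|\ell(x)-m_w|\le(4j+2)L_1\},\qquad1\le j\le K.$$
The sets $H_j$ are disjoint.

Almost every $x\in H$ is a point of approximate continuity of $\ell$ (Theorem A.3). At such a point, $P_{(x,t')}(|\ell-\ell(x)|>1)\to0$ as $t'\to0$. By (3.5), $|m_{(x,t')}-\ell(x)|\le R_0+1$ for small $t'$. So the sequence
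$$|m_{(x,2^{-i}t)}-m_w|,\qquad i=0,1,\dots,$$
eventually exceeds $4KL_1$. By Lemma 2.4(i), its first term and all its increments are at most $L_1$. It therefore visits $[4jL_1,(4j+1)L_1]$ for each $j\le K$.

For the corresponding window $(x,t')$, (3.5) gives $P_{(x,t')}(H_j)\ge2/5$. Since $P(|Z|>2)<0.05$ and $\varphi<0.4$, the set $H_j$ fills more than one fifth of $[x-2t',x+2t']$. This interval lies in $I^*=[s-3t,s+3t]$. The maximal inequality gives $|H|\le C|H_j\cap I^*|$ for every $j\le K$. Summing over $j$, we get $K|H|\le C|I|$. So $|H|<|I|/4$ for a suitable absolute $K$.

The same holds for every subinterval of $I$, with its own window. By Theorem A.2, $\operatorname{osc}(\ell,I)\le CL$. Then $|\ell-\ell_I|\le CL$ on at least half of $I$. That set meets $I\setminus H$, so $|\ell_I-m_w|\le CL$.

Cover $I$ by at most $2/\epsilon=e^L$ intervals $[x-\epsilon t,x+\epsilon t]$ with $x\in I$. Lemmas 2.3(ii) and 2.4(i) give $V(s+t)-V(s-t)\le te^{m_w+CL}$. By Jensen's inequality,
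$$V(s+t)-V(s-t)\le te^{\ell_I+CL}\le e^{CL}\int_Ie^\ell .$$
The function $e^\ell=V'$ is locally integrable, so $V$ is locally absolutely continuous. $\square$

**Proof of Theorem 2.1.** Pinsker's inequality gives $2\tau^2\le\Delta$.

**Part I.** We show that $\omega\le C\tau$ when $\tau$ is below an absolute constant. Take $\theta>\tau$ small. By Lemma 2.3(iii) and Markov's inequality, for each $w=(s,t)\in W$ we have $|\ell-m_w|\le C\theta$ on more than three quarters of $[s-t,s+t]$. Theorem A.2, with the absolute continuity from Lemma 2.5, gives $\omega\le C\theta$. Let $\theta\downarrow\tau$.

**Part II.** We show that $\Delta\le C\omega^2$ when $\omega<c_1/4$. Take $\omega<\beta<c_1/4$, and let $u,v$ be as in Lemma 2.2. Both $(e^u-1)^2$ and $e^u-1-u$ are at most
$$u^2e^{2|u|}\le C\beta^2e^{c_1|u|/\beta}.$$
Put $\eta(z)=v(z)-z=\int_0^z(e^u-1)$. By (2.3) and the Cauchy–Schwarz inequality,
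$$\eta(z)^2\le C\beta^2|z|e^{|z|},\qquad E\big[e^{u(Z)}-1-u(Z)\big]\le C\beta^2.$$
So (2.4) applies. Integration by parts gives $E[Z\eta(Z)]=E[e^{u(Z)}-1]$. Using $\log x\le x-1$, we get
$$\tfrac12\log Ev(Z)^2-Eu(Z)\le E\big[e^{u(Z)}-1-u(Z)\big]+\tfrac12E\eta(Z)^2\le C\beta^2 .$$
Let $\beta\downarrow\omega$.

Parts I and II, with Pinsker's inequality, prove (ii) and the equivalence. They also prove (i) for $\tau\le\tau_0$, where $\tau_0>0$ is an absolute constant.

**Part III.** Let $\tau_0<\tau<1/2$. Take $\theta=\tau/2+1/4$, so that
$$L=\log\frac8{1-2\tau}\le C\log\frac1{1-4\tau^2}.$$
By Lemma 2.5, (2.2) holds with $\beta=CL$, $s_1=s_0+1$ and $t_1=2t_0$.

If $s+tz\ge s_1$, cover the interval between $s$ and $s+tz$ by at most $1+|z|$ intervals of length $2t$ centred in it. Lemmas 2.4(ii) and 2.5 give
$$|v(z)|\le\exp\{C(L+\sqrt L\,|z|)\}.$$
Since $v'=1$ where $s+tz<s_1$, a bound of the same form holds for all $z$. So (2.4) applies. From $Ee^{A|Z|}\le2e^{A^2/2}$ we get $Ev(Z)^2\le e^{CL}$. Together with (3.2), this gives $\Delta\le CL$. $\square$

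**Proof of Theorem 2.2.** For $\lambda\in[0,\infty]$ put $\lambda_j=\min\{j,\lambda\}$, and define $F_\lambda$ by
$$\ell(s)=\sum_{j\ge1,\ j^3\le s}\lambda_j,\qquad V(s)=\int_0^se^\ell .$$
Then $f(V(s))=e^{-s-\ell(s)}$ is positive and decreasing. Since $0\le\ell(s)\le s^{2/3}$, the entropy and all moments are finite. In particular (B) holds.

**Part I.** We bound $\Delta(F_\lambda)$ from below. Take $k=j\to\infty$, $n=\lceil je^{j^3}\rceil$ and $S=S_{n,k}$, so that $\sqrt j\,(S-j^3)=Z_{n,k}+o(1)$. For all $x,x'>0$,
$$\ell(x)-\ell(j^3)\le-\lambda_j1_{\{x<j^3\}}+(x-j^3)^+,$$
$$|V(x)-V(x')|\ge e^{\ell(j^3)}\,\big|(x-j^3)^+-(x'-j^3)^+\big|.$$
The second inequality gives $\operatorname{Var}V(S)\ge e^{2\ell(j^3)}\operatorname{Var}\big((S-j^3)^+\big)$. By (2.1) and Lemma 2.1(i),
$$D(V(S))\ge\tfrac12\log\operatorname{Var}(Z^+)+\lambda_j\big(\tfrac12+o(1)\big)+o(1).$$
As $\operatorname{Var}(Z^+)=\frac12-\frac1{2\pi}>e^{-2}$, we obtain
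$$\Delta(F_\lambda)\ge\lambda/2-1.\tag{3.8}$$

**Part II.** We bound $\tau(F_\lambda)$ from above. For finite $\lambda$ put
$$Y_{\lambda,x}=(Z-x)^+-e^{-\lambda}(x-Z)^+,\qquad d_\lambda=\sup_xd(Y_{\lambda,x}).$$
Let $j^3=s+tx$ be the cube nearest to $s$. For large $s$, the rv $V(s+tZ)$ is an affine function of $Y_{\lambda_j,x}$ on $\{|tZ|\le1\}$. By Lemma 2.2(i),
$$\tau(F_\lambda)=d_\lambda\quad(\lambda<\infty),\qquad\tau(F_\infty)=\limsup_{j\to\infty}d_j .$$

Compare $Y_{\lambda,x}$ with $Z-x$ if $x\le0$, and with $e^{-\lambda}(Z-x)$ if $x>0$. The two pdfs agree on a half-line of mass $\Phi(|x|)$, so $d(Y_{\lambda,x})\le\Phi(-|x|)$. On the other half-line they are $\varphi(y+x)$ and $e^\lambda\varphi(e^\lambda y+x)$, in some order. If $|x|\le1$ and $|y|\le e^{-\lambda}$, both are at least $\varphi(2)>1/20$. Hence
$$d_\lambda\le\tfrac12-\tfrac1{20}e^{-\lambda}.\tag{3.9}$$

**Part III.** By Scheffé's lemma, $d(Y_{\lambda,x})$ is jointly continuous in $(\lambda,x)$. It is uniformly small for large $|x|$, so $d_\lambda$ is continuous in $\lambda$. Also $d_0=0$. By (3.8), (3.9) and Theorem 2.1(i), $d_\lambda\to1/2$ as $\lambda\to\infty$. So $\tau(F_\lambda)$ takes every value in $[0,1/2)$ for finite $\lambda$, while $\tau(F_\infty)=1/2$ and $\Delta(F_\infty)=\infty$.

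For finite $\lambda$ and $\tau=d_\lambda$, (3.9) gives $\log\frac1{1-4\tau^2}\le\lambda+3$. With (3.8) and Pinsker's inequality,
$$\Delta(F_\lambda)\ge\max\Big\{2\tau^2,\ \frac12\log\frac1{1-4\tau^2}-\frac52\Big\}\ge c\log\frac1{1-4\tau^2}.\qquad\square$$

**Proof of Theorem 2.3.** Every sequence of pairs with $n/k\to\infty$ has a subsequence on which $k\to\infty$ or $k$ is constant. We treat the two cases in turn.

**Part I.** Let $k\to\infty$, and let $Y_k$ have pdf $g^{(k)}$. The rv
$$Y_k^*=k^{\xi+1/2}\big(Y_k-Q_\xi(-\log k)\big)$$
has the law of $\sqrt k\,Q_\xi(-\log(\Gamma_k/k))$. By Stirling's formula, its pdf tends to $\varphi$ pointwise, and (1.1) gives $h(Y_k^*)\to h(Z)$. Let $X^*$ be the image of $(X_{n-k+1:n}-b_{n,k})/a_{n,k}$ under the same affine map. Then
$$\|g_n^{(k)}-g^{(k)}\|=\|X^*-Z\|+o(1),\qquad h(g_n^{(k)})-h(g^{(k)})=h(X^*)-h(Z)+o(1).$$
So the existence of constants as in (i) implies $\tau(F)=0$, and hence $\omega(F)=0$.

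Conversely, let $\omega(F)=0$. Then $\Delta(F)=0$, so the $k$th extreme standardized by its mean and variance tends to $Z$ in total variation and in entropy. For the corresponding constants, both the distance and the entropy difference tend to $0$.

**Part II.** Let $\omega(F)=0$ and let $k$ be fixed. With $a$ from Theorem A.4, put $u_s(x)=\ell(s+x)-\log a(s)$. We first show that
$$u_s(x)\to\xi x\quad\text{in }L^1_{\rm loc}(\mathbb R)\text{ as }s\to\infty.\tag{3.10}$$
Take a small $\beta>0$, take $s_1,t_1$ from (2.2), and fix an interval $I$ with $|I|\le\min\{t_1,\beta\}$. For large $s$, Theorem A.1 and Jensen's inequality give
$$0\le\log\big[(e^{u_s})_I\big]-(u_s)_I\le C\beta .$$
Since $V$ is absolutely continuous, Theorem A.4 gives $(e^{u_s})_I\to(e^{\xi x})_I$. Hence the mean of $|u_s(x)-\xi x|$ over $I$ has upper limit at most $(C+|\xi|)\beta$. Summing over a partition of any bounded interval and letting $\beta\to0$ proves (3.10).

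Now fix one choice of $\beta,s_1,t_1$. By (3.1) and (3.10), there is a constant $A$ such that, for large $s$,
$$|\log a(s)|\le As,\qquad\int_{\{|x|\le T,\ s+x\ge s_1\}}|u_s(x)|\,dx\le AT^2\quad(T\ge1).\tag{3.11}$$

The pdf $\pi_n$ of $S_{n,k}-\log n$ converges locally uniformly to the pdf $\pi(x)=\exp(-kx-e^{-x})/\Gamma(k)$ of $-\log\Gamma_k$. For $n\ge2k$ it is at most $\exp(-kx-e^{-x}/2)$. Take $s=\log n$, $a_{n,k}=a(s)$ and $b_{n,k}=V(s)$. By (2.1), (3.10), (3.11) and Lemma 2.1(ii),
$$h(g_n^{(k)})=h(\pi_n)+\int\pi_nu_s\ \longrightarrow\ h(\pi)+\xi\int x\pi(x)\,dx=h(g^{(k)}).$$
Again by (2.1),
$$1-\|g_n^{(k)}-g^{(k)}\|=\int_{-s}^\infty\min\Big\{\pi_n(x),\ g^{(k)}\Big(\frac{V(s+x)-V(s)}{a(s)}\Big)e^{u_s(x)}\Big\}dx .$$
Since $g^{(k)}(Q_\xi(x))e^{\xi x}=\pi(x)$, the integrand tends to $\pi$ locally in measure. By Fatou's lemma the distance tends to $0$.

**Part III.** Let $\omega(F)=0$. For each pair $(n,k)$ choose constants that minimize $\|g_n^{(k)}-g^{(k)}\|$ to within $1/n$. By Parts I and II, this distance tends to $0$ uniformly in the rank. This completes (i).

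Finally, take any constants as in (i). Along a subsequence of either kind, the convergence of types theorem shows that $a_{n,k}$ is asymptotically equivalent to the scale used in Part I or Part II. The entropies for the two normalizations therefore differ by $o(1)$, which proves (ii). $\square$

## Appendix A

**Theorem A.1** (John and Nirenberg (1961)). *If $u$ is integrable on an interval $I$ and $\operatorname{osc}(u,I')\le\beta$ for every subinterval $I'$, then $\int_I\exp(c|u-u_I|/\beta)\le C|I|$.*

**Theorem A.2** (John (1965), Strömberg (1979)). *Let $u$ be measurable and finite a.e. on a bounded interval $I$. Suppose that for every subinterval $I'$ there is a number $m$ with $|\{x\in I':|u(x)-m|>\beta\}|<|I'|/4$. Then $u$ is integrable on $I$ and $\operatorname{osc}(u,I)\le C\beta$.*

The theorem is often stated on the whole line, with $1/2$ in place of $1/4$; see Cwikel, Sagher and Shvartsman (2010), formula (4.7). The form above follows by repeated reflection in the endpoints of $I$.

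**Theorem A.3** (Denjoy; Hardy and Littlewood). *A measurable function that is finite a.e. is approximately continuous a.e. For a measurable set $H\subset\mathbb R$ and $\alpha>0$, the union of all intervals $I$ with $|H\cap I|>\alpha|I|$ has measure at most $C|H|/\alpha$.*

**Theorem A.4** (de Haan and Ferreira (2006), Theorem 1.1.6 and Appendix B). *$F\in\mathcal D(G_\xi)$ if and only if there is a positive function $a$ such that $(V(s+x)-V(s))/a(s)\to Q_\xi(x)$ for all $x$, as $s\to\infty$. In that case $a(s+x)/a(s)\to e^{\xi x}$, and both limits are locally uniform.*

**Theorem A.5** (convergence of types; Resnick (1987), Proposition 0.2). *If $(Y_n-b_n)/a_n$ and $(Y_n-b_n')/a_n'$, with $a_n,a_n'>0$, converge in law to the same nondegenerate limit, then $a_n'/a_n\to1$.*
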